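# A SHARP DIMENSION THRESHOLD FOR HIDDEN CONVEXITY IN ml-QUASICONNECTED SET OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far *ml*-quasiconnectedness, which replaces convexity in the stability analysis of set optimization problems, really departs from convexity. We consider locally Lipschitz, compact-valued, *ml*-quasiconnected problems with $d$ variables and values in $\mathbb R^m$, $m\ge2$, ordered by a cone $K$. We assume that the minimal values dominate all other values and are the translates $p+C$, $p\in P$, of a convex body in which a ball of radius $R$ rolls freely, with $P+K$ closed. If $d\le m$, or if $K$ is smooth and $d\le 2m-2$, then $P+K$ has reach at least $\sigma R$, where $\sigma$ is the inradius of $K$, and $P$ is connected whenever it is compact. Both bounds on $d$ are optimal. In particular, for strictly convex $C$, every front $P$ occurs with $2m-1$ variables. The constant $\sigma R$ is optimal for circular cones when $m\ge3$. For such problems with a common body and feasible set, convergence of the objectives implies Painlevé–Kuratowski convergence of the normals to the fronts in the above dimensions. This fails with $2m-1$ variables.

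**Keywords.** Minkowski difference; Painlevé–Kuratowski convergence; Positive reach; Quasiconnectedness; Set optimization problems.

## 1. Introduction

Convexity of the objective mapping is a standard hypothesis in the stability analysis of set optimization problems, and several substitutes for it have been proposed. Han [1] used cone-quasiconnectedness, which asks that the level sets be arcwise connected. Ansari, Hussain and Sharma [2] introduced its counterpart, *ml*-quasiconnectedness, for the order that Karaman *et al.* [3] defined through the Minkowski difference. Their main result [2, Theorem 4.2] concerns the convergence of the solution sets of locally Lipschitz *ml*-quasiconnected problems with finitely many variables. Its stated purpose is to dispense with convexity. It is therefore natural to ask how nonconvex these problems can be, and whether more than the solution sets must converge.

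In vector optimization, conditions of this type say little about the set of minimal values unless they are strict. Warburton [4] showed that the Pareto set of a continuous quasiconvex problem can be disconnected. Connectedness under strict conditions was obtained by Benoist [5] and, for the lower and upper set less relations, by Jiménez [6].

The work closest to ours is geometric. Vial [7] characterized weakly convex sets, that is, sets of positive reach in the sense of Federer [8], through their intersections with spindles; see also Boissonnat, Lieutier and Wintraecken [9]. His criterion is essentially all that is needed when *every* value of the objective is a ball of one fixed radius. It does not apply when the dominated values are arbitrary, since these values can connect the level sets. To our knowledge, this case has not been studied.

We show that the answer then depends on the number $d$ of variables. Suppose that the values lie in $\mathbb R^m$ and that the minimal values dominate all others. Suppose also that the minimal values are the sets $p+C$, $p\in P$, where $C$ has a ball of radius $R$ as a Minkowski summand and $P+K$ is closed. For locally Lipschitz, compact-valued, *ml*-quasiconnected problems we prove the following.

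- If $d\le m$, or if $K$ is smooth and $d\le2m-2$, then $P+K$ has reach at least $\sigma R$ (Theorem 3.1). No strict condition is assumed.
- If $C$ is strictly convex, then $2m-1$ variables suffice for every $P$. For every cone, some $P$ requires that many (Theorem 4.1).
- The bound $d\le m$ is optimal for the orthant, and the constant $\sigma R$ is optimal for circular cones with $m\ge3$ (Theorems 4.2 and 4.3).
- For a fixed body and feasible set, the normals to the fronts converge in the dimensions of Theorem 3.1. With $2m-1$ variables they need not, even under all hypotheses of [2, Theorem 4.2] (Theorems 5.1 and 5.2).

The mechanism is particular to the order of [3]. In the lower set less relation, $A$ and $B$ have the least upper bound $(A+K)\cap(B+K)$. In the Minkowski difference order, two translates of a smooth body can have a $(2m-2)$-parameter family of minimal upper bounds. Quasiconnectedness forces all of them to be values of the objective, and a Lipschitz mapping needs enough variables for this. We do not treat minimal values of varying shape.

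The paper is organized as follows. Section 2 contains the definitions and a lemma of Sard type. Section 3 proves the lower bound, and Section 4 shows that it is sharp. Section 5 gives the consequences for convergence.

## 2. Preliminaries

Let $Y=\mathbb R^m$, $m\ge2$, with the Euclidean norm and closed unit ball $\mathbb B$. We write $h_A$ for the support function of $A$.

Let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior and dual cone $K^*$. Its *inradius* $\sigma$ is the largest number such that $e+\sigma\mathbb B\subseteq K$ for some unit vector $e$. We fix such an $e$ and denote by $\pi$ the orthogonal projection onto $e^\perp$. The cone is *smooth* if it has only one supporting hyperplane at each nonzero boundary point. Circular cones and all planar cones, including $\mathbb R^2_+$, are smooth.

For $a,b\in Y$, put $z_t=(1-t)a+tb$ and $\theta=t(1-t)|a-b|^2$. Then
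$$|z_t-c|^2=(1-t)|a-c|^2+t|b-c|^2-\theta. \tag{2.1}$$
Hence, for $t\in[0,1]$,
$$a,b\in c+r\mathbb B\ \Longrightarrow\ |z_t-c|\le\sqrt{r^2-\theta}\le r-\frac{\theta}{2r}. \tag{2.2}$$

**Definition 2.1.** [3] For nonempty $A,B\subseteq Y$, we write $A\preceq B$ if $B\subseteq A+k$ for some $k\in K$. We write $A\prec B$ if $k$ can be chosen in $\operatorname{int}K$.

These are the relations $\preceq_K^{ml}$ and $\prec_K^{ml}$ of [2]. The first is a partial order on bounded sets. For $F:S\rightrightarrows Y$ with $S\subseteq\mathbb R^d$, a *solution* is a point whose value is minimal in this order.

**Definition 2.2.** [2] A mapping $F$ on an arcwise connected set $S$ is *ml-quasiconnected* if, for each nonempty $A\subseteq Y$, any two points of
$$L(A)=\{x\in S:F(x)\preceq A\}$$
are joined by a path in $L(A)$. It is *strictly* so if, for distinct points, the path $\gamma$ can be chosen with $F(\gamma(t))\prec A$ for $0<t<1$.

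We call $F$ *admissible* if it is *ml*-quasiconnected, has nonempty compact values, and is locally Lipschitz for the Hausdorff distance.

**Definition 2.3.** A nonempty set $P\subseteq Y$ is a *front* if $(P-P)\cap K=\{0\}$ and $U:=P+K$ is closed. Given a convex body $C$, we say that $F$ *realizes* $(P,C)$ if

(a) every set $p+C$, $p\in P$, is a value of $F$;

(b) every value of $F$ is contained in $z+C$ for some $z\in U$.

Thus the minimal values are exactly the sets $p+C$, and (b) is the domination property.

**Definition 2.4.** A convex body $C$ is *$R$-smooth*, where $R>0$, if $C=C_0+R\mathbb B$ with $C_0$ compact and convex. The *reach* [8] of a closed set $U$ is the supremum of all $r$ such that each point at distance less than $r$ from $U$ has a unique nearest point in $U$.

Every convex body with $C^2$ boundary is $R$-smooth for some $R$. A closed set has infinite reach exactly when it is convex.

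With a front we associate the Gerstewitz function $\varphi(z)=\min\{t:z+te\in U\}$; see [10]. It is finite and $1/\sigma$-Lipschitz, and
$$\varphi(z+te)=\varphi(z)-t,\qquad \varphi(z+k)\le\varphi(z)\quad(k\in K).$$
Moreover, $U=\{\varphi\le0\}$ and $P\subseteq\partial U=\{\varphi=0\}=\{y+\varphi(y)e:y\in e^\perp\}$.

We measure subsets of $\partial U\times\partial U$ by the Lebesgue measure of the coordinates $(\pi a,\pi b)\in\mathbb R^{2m-2}$. For almost every $a\in\partial U$, the vector $\xi_a=-\nabla\varphi(a)$ exists. It belongs to $K^*$ and satisfies $\langle\xi_a,e\rangle=1$.

We use the *lenses*
$$\Lambda(a,b)=(a+C)\cap(b+C).$$
The standard results of measure theory used below can be found in [11].

**Lemma 2.1.** *Let $Z\subseteq\mathbb R^N$, and let $\Phi:Z\to\mathbb R^N$ be locally Lipschitz. There is a Borel null set $\mathcal N$ such that every $x\in Z$ with $\Phi(x)\notin\mathcal N$ has the following properties:*

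(a) *$\operatorname{dist}(x',Z)=o(|x'-x|)$ as $x'\to x$ in $\mathbb R^N$;*

(b) *there is $c>0$ such that $|\Phi(x')-\Phi(x)|\ge c|x'-x|$ for all $x'\in Z$ near $x$.*

*Proof.* Cover $Z$ by countably many relatively open subsets $Z_i$ on which $\Phi$ is Lipschitz. Extend each restriction to a Lipschitz mapping $\Phi_i$ on $\mathbb R^N$. Consider the points of $\operatorname{cl}Z_i$ that are not density points of this set, or at which $\Phi_i$ has no invertible derivative. Their image under $\Phi_i$ is null, by the density theorem, Rademacher's theorem and the area formula. Let $\mathcal N$ contain all these images. Then (a) follows from density and (b) from invertibility. □

## 3. A Lower Bound for the Reach

**Assumption 3.1.** The mapping $F$ is admissible on $S\subseteq\mathbb R^d$ and realizes $(P,C)$, where $C$ is $R$-smooth.

This assumption is in force throughout the section. We first identify lenses that must occur as values.

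**Definition 3.1.** A pair $(a,b)\in\partial U\times\partial U$ with $0<\ell:=|a-b|<R$ is an *arch* if there is $\kappa$ with $\kappa\sigma\sqrt{R^2-\ell^2/4}>1$ such that
$$\varphi(z_t)\ge\frac\kappa2\,t(1-t)\ell^2,\qquad\forall t\in[0,1]. \tag{3.1}$$

The arches form a Borel set. If $\xi_a$ and $\xi_b$ exist at an arch, then letting $t\to0$ and $t\to1$ in (3.1) gives
$$\langle\xi_a,b-a\rangle<0<\langle\xi_b,b-a\rangle. \tag{3.2}$$

**Lemma 3.1.** *For each arch $(a,b)$ there is a constant $M$ with the following property. If $z\in U$, $0\le\varepsilon\le R$ and $\Lambda(a,b)\subseteq z+C+\varepsilon\mathbb B$, then $\operatorname{dist}(z,\{a,b\})\le M\varepsilon$.*

*Proof.* Put $\Lambda_0=(a+R\mathbb B)\cap(b+R\mathbb B)$, $u=(b-a)/\ell$ and $\beta=\sqrt{R^2-\ell^2/4}$. Since $C_0+\Lambda_0\subseteq\Lambda(a,b)$, comparison of support functions gives
$$\Lambda_0\subseteq z+(R+\varepsilon)\mathbb B.$$

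Write $z=z_s+w$ with $s\in\mathbb R$ and $w\perp u$. As $a+Ru$ and $b-Ru$ lie in $\Lambda_0$, we have $-\varepsilon\le s\ell\le\ell+\varepsilon$. If $t$ is the point of $[0,1]$ nearest to $s$, then $|z_s-z_t|\le\varepsilon$ and $s(1-s)\le t(1-t)$.

If $w\ne0$, then $z_{1/2}-\beta w/|w|\in\Lambda_0$, so
$$(\beta+|w|)^2+(s-\tfrac12)^2\ell^2\le(R+\varepsilon)^2.$$
Thus $2\beta|w|\le t(1-t)\ell^2+3R\varepsilon$, which also holds if $w=0$. Since $\varphi(z)\le0$ and $\beta\ge\sqrt3R/2$, we obtain
$$\frac{\kappa\sigma}2t(1-t)\ell^2\le\sigma\varphi(z_t)\le|z-z_t|\le\frac{t(1-t)\ell^2}{2\beta}+3\varepsilon.$$
Because $\kappa\sigma>1/\beta$, both $t(1-t)$ and $|z-z_t|$ are at most a constant times $\varepsilon$. □

**Lemma 3.2.** *For each arch $(a,b)$ there are $k\in K$ and a nonisolated point $x$ of $L(\Lambda(a,b))$ such that*
$$a-k,\ b-k\in U\qquad\text{and}\qquad F(x)=\Lambda(a-k,b-k).$$

*Proof.* No $z\in U$ satisfies $a,b\in z+K$. Otherwise $z_{1/2}\in U$, contrary to (3.1).

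Put $\Lambda=\Lambda(a,b)$. For $c\in\{a,b\}$, let $L_c$ be the set of $x\in S$ for which some $k\in K$ satisfies
$$c-k\in U,\qquad\Lambda\subseteq F(x)+k\subseteq c+C.$$
These sets are closed in $S$, since $F$ is continuous with compact values and the vectors $k$ are locally bounded. They are nonempty: write $c=p+k$ with $p\in P$, and take $x$ with $F(x)=p+C$. The two points $p$ obtained in this way are different, so $L(\Lambda)$ has more than one point.

If $x\in L(\Lambda)$, then $\Lambda\subseteq F(x)+k\subseteq z+k+C$ for some $k\in K$ and $z\in U$. Lemma 3.1 with $\varepsilon=0$ gives $z+k\in\{a,b\}$. Hence $L(\Lambda)=L_a\cup L_b$.

As $L(\Lambda)$ is connected, it has no isolated points and there is $x\in L_a\cap L_b$. Let $k$ and $k'$ be the corresponding vectors. Then
$$\Lambda\subseteq F(x)+k\subseteq(b-k'+k)+C,\qquad b-k'+k\in U.$$
By Lemma 3.1, $b-k'+k\in\{a,b\}$. This point cannot be $a$, since then $z=a-k=b-k'$ would contradict the first sentence of the proof. Therefore $k=k'$ and $F(x)+k=\Lambda$. □

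**Proposition 3.1.** *The following assertions hold.*

(a) *If $d\le m$, then the arches form a null set.*

(b) *If $d\le2m-2$, then the arches with $\xi_a+\xi_b\in\operatorname{int}K^*$ form a null set.*

*Proof.* In case (a), put $N=m$ and $\Psi(a,b)=b-a$. In case (b), put $N=2m-2$ and $\Psi(a,b)=(\pi a,\pi b)$. Regard $S$ as a subset of $\mathbb R^N$. Assume to the contrary that the arches in question contain a set $\mathcal A$ of positive measure. We may suppose that $\xi_a$ and $\xi_b$ exist on $\mathcal A$.

*Step 1: recovering a lens from its support function.* Every vector of length in $(0,R)$ has an open neighbourhood $O$ for which there is a basis of unit vectors $u_1,\dots,u_m$ satisfying
$$\langle u_i,v\rangle\ge\frac{|v|^2}{2R},\qquad\forall v\in O.$$
After shrinking $\mathcal A$, we may suppose that $b-a$ lies in one such $O$ throughout $\mathcal A$.

For any $a,b$ with $b-a\in O$, the points $a+Ru_i$ and $b-Ru_i$ lie in $(a+R\mathbb B)\cap(b+R\mathbb B)$. Hence
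$$h_{\Lambda(a,b)}(u_i)=h_C(u_i)+\langle u_i,a\rangle,\qquad h_{\Lambda(a,b)}(-u_i)=h_C(-u_i)-\langle u_i,b\rangle. \tag{3.3}$$
Let $Z$ be the set of $x\in S$ such that $F(x)=\Lambda(a(x),b(x))$ for some $a(x),b(x)\in U$ with $b(x)-a(x)\in O$. By (3.3), $a(\cdot)$ and $b(\cdot)$ are uniquely determined and locally Lipschitz on $Z$. Apply Lemma 2.1 to $\Phi(x)=\Psi(a(x),b(x))$, and let $\mathcal N$ be the resulting null set.

*Step 2: choice of an arch.* There is $(a,b)\in\mathcal A$ with $\Psi(a,b)\notin\mathcal N$. This is clear in case (b). In case (a), the mapping $\Psi$ is given in coordinates by
$$(y,y')\mapsto y'-y+(\varphi(y')-\varphi(y))e.$$
Its derivative sends $(0,w)$ to a vector with projection $w$, and sends $(w,w)$ to $\langle\xi_a-\xi_b,w\rangle e$. By (3.2), $\xi_a-\xi_b$ is a nonzero vector of $e^\perp$. So the derivative is surjective on $\mathcal A$, and the coarea formula shows that $\mathcal A\cap\Psi^{-1}(\mathcal N)$ is null.

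Take $x$ and $k$ from Lemma 3.2. Then $x\in Z$, $a(x)=a-k$ and $b(x)=b-k$. In case (b), the points $a-tk$ and $b-tk$ lie in $U$ for $t\in[0,1]$. Differentiation at $t=0$ gives $\langle\xi_a+\xi_b,k\rangle\le0$, so $k=0$. In both cases, therefore, $\Phi(x)=\Psi(a,b)\notin\mathcal N$.

*Step 3: contradiction.* Choose $x_j\in L(\Lambda(a,b))$ with $0<r_j:=|x_j-x|\to0$. By Lemma 2.1 (a), there are $x_j'\in Z$ with $|x_j'-x_j|=o(r_j)$. Put $a_j=a(x_j')$ and $b_j=b(x_j')$. As $F$ is Lipschitz near $x$, there are $k_j\in K$ with
$$\Lambda(a,b)\subseteq F(x_j)+k_j\subseteq\Lambda(a_j+k_j,b_j+k_j)+o(r_j)\mathbb B.$$
By Lemma 3.1, each of the points $a_j+k_j,\,b_j+k_j\in U$ is within $o(r_j)$ of $\{a,b\}$. Since $b_j-a_j\to b-a$, it follows that
$$a_j+k_j=a+o(r_j),\qquad b_j+k_j=b+o(r_j). \tag{3.4}$$

In case (a), this gives $\Phi(x_j')-\Phi(x)=o(r_j)$. In case (b), we have $a_j-a=O(r_j)$, so (3.4) yields
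$$0\ge\varphi(a_j)=\langle\xi_a,k_j\rangle+o(r_j),$$
and likewise for $b_j$. Since $\xi_a+\xi_b\in\operatorname{int}K^*$, we get $k_j=o(r_j)$. Thus again $\Phi(x_j')-\Phi(x)=o(r_j)$. As $|x_j'-x|/r_j\to1$, this contradicts Lemma 2.1 (b). □

The next lemma passes from almost all pairs to all pairs. Its proof is a rising sun argument with parabolas.

**Lemma 3.3.** *Suppose that the arches form a null set, and let $\kappa>1/(\sigma R)$. There is $\ell_0>0$ such that*
$$z_t+\frac\kappa2t(1-t)|a-b|^2e\in U \tag{3.5}$$
*whenever $a,b\in U$, $|a-b|<\ell_0$ and $t\in[0,1]$.*

*Proof.* Choose $\lambda>1$ with $\lambda^2<\kappa\sigma R$. Then choose $\ell_0$ so small that
$$1+\frac{\kappa\ell_0}2<\lambda,\qquad\lambda\ell_0<R,\qquad\kappa\sigma\sqrt{R^2-\lambda^2\ell_0^2/4}>\lambda^2.$$
Suppose that (3.5) fails for $a_0,b_0,t_0$, and put $\ell=|a_0-b_0|$. Then $\pi a_0\ne\pi b_0$, as otherwise $[a_0,b_0]\subseteq U$. So there is an affine function $\tau$, constant in the direction $e$, with $\tau(a_0)=0$ and $\tau(b_0)=1$. Put $H_i=\{\tau=i\}$ and define the diffeomorphism
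$$T(z)=z+\frac\kappa2\ell^2\tau(z)(1-\tau(z))e.$$

For $(a,b)\in H_0\times H_1$, let $\gamma(t)=T((1-t)a+tb)$. Let $\mathcal O$ be the set of these pairs for which
$$\varphi(a)<0,\quad\varphi(b)<0,\quad\varphi(\gamma(t_0))>0,\quad|b-a|+\frac{\kappa\ell^2}2<\lambda\ell.$$
It is open in $H_0\times H_1$, and it contains $(a_0+\varepsilon e,b_0+\varepsilon e)$ for small $\varepsilon>0$.

Given $(a,b)\in\mathcal O$, let $(s,s')$ be the component of $\{t\in[0,1]:\varphi(\gamma(t))>0\}$ containing $t_0$. The points $a'=\gamma(s)$ and $b'=\gamma(s')$ lie in $\partial U$, and $0<|a'-b'|\le\lambda\ell(s'-s)$. Furthermore,
$$(1-t)a'+tb'=\gamma((1-t)s+ts')-\frac\kappa2t(1-t)\ell^2(s'-s)^2e.$$
Hence $(a',b')$ is an arch, with constant $\kappa/\lambda^2$.

We recover $(a,b)$ by intersecting the line through $T^{-1}a'$ and $T^{-1}b'$ with $H_0$ and $H_1$. This is a locally Lipschitz function of $(\pi a',\pi b')$ wherever $\tau(a')\ne\tau(b')$. Thus the nonempty open set $\mathcal O$, of dimension $2m-2$, lies in a locally Lipschitz image of a null subset of $\mathbb R^{2m-2}$. This is impossible. □

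**Theorem 3.1.** *Let Assumption 3.1 hold. Suppose that $d\le m$, or that $K$ is smooth and $d\le2m-2$. Then*
$$\operatorname{reach}(P+K)\ge\sigma R.$$
*Moreover, $P$ is connected if it is compact, and the solution set is connected if it is compact.*

*Proof.* By (3.2), $\xi_a$ and $\xi_b$ are linearly independent at almost every arch. If $K$ is smooth, they cannot both vanish at a nonzero point of $K$, so $\xi_a+\xi_b\in\operatorname{int}K^*$. In either case, Proposition 3.1 shows that Lemma 3.3 applies.

Assume that a point $c$ with $r=\operatorname{dist}(c,U)<\sigma R$ has two nearest points $a\ne b$. Choose $\kappa\in(1/(\sigma R),1/r)$. Since $U+\mathbb R_+e=U$, both points lie on the hemisphere
$$\{z:|z-c|=r,\ \langle z-c,e\rangle\ge0\}.$$
Let $\Gamma$ be the arc of this hemisphere that projects onto $[\pi a,\pi b]$. The function $\varphi$ is nonnegative on $\Gamma$ and vanishes at its ends. So it attains its maximum $\mu$ over $\Gamma$ at a point $z$ other than the ends.

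Choose $a',b'\in\Gamma$ on opposite sides of $z$ with $|a'-b'|<\ell_0$. Choose $t\in(0,1)$ so that
$$z'=(1-t)a'+tb'+\frac\kappa2t(1-t)|a'-b'|^2e$$
satisfies $\pi z'=\pi z$. Applying (3.5) to $a'+\mu e$ and $b'+\mu e$ gives $\varphi(z')\le\mu$. On the other hand, (2.2) gives $|z'-c|<r$. Hence $z'=z-\eta e$ with $\eta>0$, and $\varphi(z')=\mu+\eta$. This contradiction proves the bound on the reach.

Next, suppose that $P$ is the disjoint union of nonempty compact sets $P_1$ and $P_2$. Put $U_i=P_i+K$, and fix $\xi\in\operatorname{int}K^*$. The function $\langle\xi,\cdot\rangle$ attains its minimum over the nonempty closed set $U_1\cap U_2$ at some point
$$z=p_1+k_1=p_2+k_2,\qquad p_i\in P_i,\quad k_i\in K\setminus\{0\}.$$
For small $\delta>0$, the parabola (3.5) from $z-\delta k_1\in U_1$ to $z-\delta k_2\in U_2$ lies in $U_1\cup U_2$. It therefore meets $U_1\cap U_2$. But on this parabola,
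$$\langle\xi,\cdot\rangle\le\langle\xi,z\rangle-\delta\min_i\langle\xi,k_i\rangle+O(\delta^2)<\langle\xi,z\rangle,$$
which is a contradiction.

Finally, the solution set is mapped continuously onto $P$, with the connected fibres $L(p+C)$. If it is compact, then $P$ is compact and connected, and hence the solution set is connected. □

## 4. Sharpness of the Bounds

In this section, $C$ is $R$-smooth and strictly convex. For nonempty $A\subseteq Y$, put
$$D(A)=\{z:A\subseteq z+C\}.$$
This set is compact and convex, and $A\subseteq\Lambda(a,b)$ exactly when $a,b\in D(A)$.

For unit vectors $u$, the functions $v\mapsto h_{\Lambda(0,v)}(u)$ are concave and uniformly bounded on $C-C$. Consequently, $\Lambda(a,b)$ is Lipschitz in $(a,b)$ as long as $b-a$ stays in a compact subset of $\operatorname{int}(C-C)$.

**Lemma 4.1.** *There is $\rho\in(0,1)$ such that, for every $A$ and all $a,b\in D(A)$, there are $a'\in D(A)\cap(a+K)$ and $b'\in D(A)\cap(b+K)$ with $b'-a'\in\rho(C-C)$.*

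*Proof.* Choose $K$-maximal points $a',b'$ of $D(A)$ above $a,b$. Then $v=b'-a'\in C-C$ has the following property: for every $k\in K\setminus\{0\}$, neither $k+C$ nor $v+k+C$ contains $\Lambda(0,v)$. It suffices to show that this property fails near each $v_0\in\partial(C-C)$.

The bodies $C$ and $v_0+C$ meet in a single point $c$, where they have opposite outer normals $\pm u$. Choose $k\in K$ with $\langle u,k\rangle\ne0$. By smoothness, for small $t>0$, the point $c$ is interior to $tk+C$ or to $v_0+tk+C$. For $v\in C-C$ near $v_0$, the lens $\Lambda(0,v)$ lies in a small neighbourhood of $c$, and so the property fails. □

Let $P$ be a front, and let $V\subseteq\operatorname{int}(C-C)$ be a compact convex set containing $0$. On $e^\perp\times V$, define
$$G_{P,V}(y,v)=\Lambda(a,a+v),\qquad a=y+\min\{\varphi(y),\varphi(y+v)\}e. \tag{4.1}$$
A passage from $c$ to $c'$ with $c'-c\in V$ will be called a *jump*.

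**Lemma 4.2.** *The mapping $G_{P,V}$ is Lipschitz with compact convex values, realizes $(P,C)$, and has solution set $\pi(P)\times\{0\}$. It is ml-quasiconnected provided that, for every $A$, any two points of $U\cap D(A)$ can be linked by finitely many paths and jumps within this set.*

*Proof.* In (4.1), one of $a$ and $a+v$ lies in $U$. Also, the value equals $p+C$ exactly when $(y,v)=(\pi p,0)$. This gives the first assertion.

Put $\Pi(a,b)=(\pi a,b-a)$. If $b-a\in V$ and one of $a,b$ lies in $U$, then
$$G_{P,V}(\Pi(a,b))=\Lambda(a,b)+\min\{\varphi(a),\varphi(b)\}e\preceq\Lambda(a,b).$$
Let $\Omega$ be the set of such pairs with $a,b\in D(A)$. Then $\Pi(\Omega)\subseteq L(A)$.

Take $(y,v)\in L(A)$, with $a$ as in (4.1) and $b=a+v$. For some $k\in K$ we have $(a+k,b+k)\in\Omega$. The path $t\mapsto\Pi(a+tk,b+tk)$ joins $(y,v)$ to $\Pi(\Omega)$ within $L(A)$.

It remains to show that $\Omega$ is arcwise connected. Moving one entry linearly towards an entry that lies in $U$ joins each pair to a pair $(c,c)$ with $c\in U\cap D(A)$. A path in $U\cap D(A)$ gives a path of such diagonal pairs. A jump gives the broken line $(c,c)\to(c,c')\to(c',c')$ in $\Omega$. □

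**Theorem 4.1.** *Let $C$ be $R$-smooth and strictly convex.*

(a) *For every front $P$, the pair $(P,C)$ is realized by an admissible Lipschitz mapping with convex values on a closed convex subset of $\mathbb R^{2m-1}$. Each minimal value is attained exactly once.*

(b) *For every cone $K$, there is a compact front $P$ such that no admissible mapping with fewer variables realizes $(P,C)$.*

(c) *If $K$ is smooth, then the least number of variables is exactly $2m-1$ for every compact disconnected front, and for every front with $\operatorname{reach}(P+K)<\sigma R$.*

*Proof.* (a) Take $V=\rho(C-C)$. By Lemma 4.1, any $a,b\in U\cap D(A)$ are linked by the segment $[a,a']$, a jump, and the segment $[b',b]$. Apply Lemma 4.2.

(b) Fix $0<r<\sigma R$. Let $P$ be a small closed cap of the sphere $|z|=r$ contained in $\operatorname{int}K^*$. Then $|p+k|>r$ for $p\in P$ and $k\in K\setminus\{0\}$. So $P$ is a front, and $\varphi(z)\ge r-|z|$ on $r\mathbb B$.

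By (2.2), any two sufficiently close distinct points of $P$ form an arch with $\kappa=1/r$. Such pairs have positive measure. For $a\in P$, the vector $\xi_a$ is a positive multiple of $a$ whenever it exists, because $a$ minimizes $\varphi$ over $r\mathbb B$. Hence $\xi_a+\xi_b\in\operatorname{int}K^*$ for almost all these arches. Proposition 3.1 (b) gives $d\ge2m-1$.

(c) Combine (a) with Theorem 3.1. □

**Theorem 4.2.** *Let $K=\mathbb R^m_+$, let $C$ be $R$-smooth and strictly convex, and let $P=\{p,p'\}$ be a two-point front. The least number of variables of an admissible mapping realizing $(P,C)$ is $m+1$. If local Lipschitz continuity is replaced by continuity, then two variables suffice.*

*Proof.* The lower bound follows from Theorem 3.1. Let $V=\rho(C-C)$. For $v\in V$, put
$$a(v)=p\vee(p'-v),\qquad b(v)=a(v)+v,$$
where $\vee$ is the componentwise maximum. Let $S\subseteq\mathbb R^{m+1}$ be the double cone over $V\times\{0\}$ with apexes $(0,\pm1)$. For $t\in[0,1]$, define
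$$\begin{aligned}F(tv,1-t)&=\Lambda\big((1-t)p+ta(v),\,(1-t)p+tb(v)\big),\\F(tv,t-1)&=\Lambda\big((1-t)p'+ta(v),\,(1-t)p'+tb(v)\big).\end{aligned}$$
Since $ta(v)=(tp)\vee(tp'-tv)$, this mapping is Lipschitz. The two values can be written as
$$p+t(a(v)-p)+\Lambda(0,tv)\qquad\text{and}\qquad p'+t(b(v)-p')+\Lambda(-tv,0).$$
As $a(v)-p$ and $b(v)-p'$ lie in $K$, both values increase with $t$ in the order $\preceq$. Hence $F$ realizes $(P,C)$, and each point of $L(A)$ is joined within $L(A)$ to an apex.

Suppose that both apexes lie in $L(A)$. Lemma 4.1 gives $a'\in D(A)\cap(p+K)$ and $b'\in D(A)\cap(p'+K)$ with $v=b'-a'\in V$. Then $a'-a(v)\in K$, so $(v,0)\in L(A)$. This point is joined to both apexes. Thus $F$ is *ml*-quasiconnected.

For the last assertion, take a continuous surjection $\psi:[-1,1]\to V$. The same argument applies to the continuous mapping
$$(t\omega,\pm(1-t))\mapsto F(t\psi(\omega),\pm(1-t)),\qquad\omega\in[-1,1].\qquad\square$$

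**Remark 4.1.** Theorem 4.2 shows that Theorem 3.1 needs Lipschitz continuity, and that its bound $2m-2$ needs smoothness of $K$ when $m\ge3$. Smoothness of $C$ cannot be omitted either. Take $K=\mathbb R^m_+$ and $C=[0,1]^m$, and let $f$ parametrize the broken line $p\to p\vee p'\to p'$. Each nonempty $D(A)$ is then a box, so $f+C$ is admissible with one variable.

**Theorem 4.3.** *Let $m\ge3$, let $K$ be a circular cone, and let $C=R\mathbb B$. For each $r\in(\sigma R,R)$, there is an admissible mapping with $2m-2$ variables that realizes a pair $(P,C)$ with $\operatorname{reach}(P+K)\le r$.*

*Proof.* By scaling, let $R=1$. Let $K'$ be a circular cone with axis $e$ and inradius $\sigma'\in(\sigma,r)$. Fix a unit vector $\nu\perp e$, and put
$$s=\sqrt{1-r^2},\qquad W_\pm=\pm s\nu-K',\qquad U_\pm=\{z:\operatorname{dist}(z,W_\pm)\ge1\},\qquad U=U_+\cap U_-.$$
Since $U+K'=U$ and $K\setminus\{0\}\subseteq\operatorname{int}K'$, the set $P=\partial U$ is a front with $P+K=U$. For $z\perp\nu$, the function $t\mapsto\operatorname{dist}(z+t\nu,-K')$ is even and convex. Hence $U$ coincides with $U_\pm$ on the half-space $\pm\langle\cdot,\nu\rangle\ge0$.

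A point with $|z|<r$ is at distance less than $1$ from one of $\pm s\nu$, so it is not in $U$. If $u\perp\nu$ is a unit vector close to $e$, then $ru\mp s\nu$ are unit vectors in
$$(K')^*=\{w:\langle w,e\rangle\ge\sigma'|w|\}.$$
Thus $ru\in U$. As $m\ge3$, the origin has infinitely many nearest points in $U$, and $\operatorname{reach}U\le r$.

We apply Lemma 4.2 with $V=2\rho\mathbb B\cap\nu^\perp$, which gives $2m-2$ variables. Let $a,b\in U\cap D(A)$. By Lemma 4.1, we may suppose that $|a-b|\le2\rho$.

Fix a sign, and let $w_t$ be the projection of $z_t$ onto $W_\pm$. By (2.1), $|z_t-w_t|^2\ge1-\theta>0$. The path
$$\gamma_\pm(t)=w_t+\max\{1,|z_t-w_t|\}\frac{z_t-w_t}{|z_t-w_t|}$$
joins $a$ to $b$ in $U_\pm$ and satisfies $|\gamma_\pm(t)-z_t|\le1-\sqrt{1-\theta}$. By (2.2), it lies in every ball of radius at most $1$ containing $a$ and $b$. In particular, it lies in $D(A)$ and in the ball with diameter $[a,b]$.

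Starting from $a$, follow the path corresponding to a half-space that contains $a$, until it meets $\nu^\perp$ or reaches $b$. Do the same backwards from $b$. Both pieces lie in $U\cap D(A)$. Either one of them joins $a$ to $b$, or their final points differ by an element of $V$. This verifies the condition of Lemma 4.2. □

## 5. Convergence of the Normals

Recall from [2] that $F_n\xrightarrow{Cml}F_0$ on $S$ if, for each $\varepsilon>0$ and all large $n$,
$$F_n(x)+\varepsilon\mathbb B\preceq F_0(x)\quad\text{and}\quad F_0(x)+\varepsilon\mathbb B\preceq F_n(x),\qquad\forall x\in S.$$
We write $A_n\xrightarrow{PK}A$ if $\operatorname{Ls}A_n\subseteq A\subseteq\operatorname{Li}A_n$, where Ls and Li are the upper and lower set limits.

For a front $P$, let $\mathcal T(P)$ be the set of pairs $(z,\xi)$ with $|\xi|=1$ such that $z$ is a nearest point of $U$ to $z-s\xi$ for some $s>0$. The vectors $-\xi$ are the unit proximal normals, and $\xi$ records the local trade-off between the criteria.

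**Theorem 5.1.** *Let $C$ be $R$-smooth. For $n\ge0$, let $F_n$ realize $(P_n,C)$ on a common set $S\subseteq\mathbb R^d$. Assume that*

(i) *$F_n$ is admissible for $n\ge1$, and $F_n\xrightarrow{Cml}F_0$ on $S$;*

(ii) *$d\le m$, or $K$ is smooth and $d\le2m-2$.*

*Then $\mathcal T(P_n)\xrightarrow{PK}\mathcal T(P_0)$.*

*Proof.* Put $U_n=P_n+K$, fix $\varepsilon>0$, and let $n$ be large. If $F_0(x)=p+C$, then
$$p+C\subseteq F_n(x)+k+\varepsilon\mathbb B\subseteq z+C+\varepsilon\mathbb B$$
for some $k\in K$ and $z\in U_n$. Hence $|p-z|\le\varepsilon$. By symmetry, $U_n\to U_0$ in the Hausdorff distance.

By Theorem 3.1, $\operatorname{reach}U_n\ge\sigma R$ for $n\ge1$. The rest is the classical argument for sets of uniformly positive reach. By [8, Theorem 4.8], a unit proximal normal to such a set is realized by a ball of any radius less than the reach. Thus, for $s=\sigma R/2$ and $(z,\xi)\in\mathcal T(P_n)$,
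$$\operatorname{dist}(z-s\xi,U_n)=s.$$
Passing to limits gives $\operatorname{Ls}\mathcal T(P_n)\subseteq\mathcal T(P_0)$.

Conversely, let $(z,\xi)\in\mathcal T(P_0)$. For small $s>0$, the point $z$ is the unique nearest point of $U_0$ to $w=z-s\xi$. Nearest points $z_n\in U_n$ to $w$ therefore converge to $z$. For large $n$, the pairs $(z_n,(z_n-w)/|z_n-w|)$ belong to $\mathcal T(P_n)$, and they converge to $(z,\xi)$. □

**Theorem 5.2.** *For every cone $K$ and $C=R\mathbb B$, there are mappings $F_n$, $n\ge0$, on a closed convex subset of $\mathbb R^{2m-1}$ such that*

(a) *all hypotheses of Theorem 5.1 hold except (ii);*

(b) *all hypotheses of [2, Theorem 4.2] hold, and the solution sets converge;*

(c) *$\operatorname{Ls}\mathcal T(P_n)\not\subseteq\mathcal T(P_0)$.*

*Proof.* Choose $\xi_0$ and $\delta>0$ with $\langle\xi_0,e\rangle=1$ and $\langle\xi_0,k\rangle\ge2\delta|k|$ on $K$. Put
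$$\varphi_0(z)=\delta\sqrt{1+|\pi z|^2}-\langle\xi_0,z\rangle.$$
Then $\varphi_0(z+k)\le\varphi_0(z)-\delta|k|$ for $k\in K$. So $P_0=\{\varphi_0=0\}$ is a front with Gerstewitz function $\varphi_0$, and $U_0$ is smooth and convex.

Let $P_n$ consist of the points of $P_0$ that project onto a cubic lattice of mesh $1/n$ in $e^\perp$. By the preceding inequality, a bounded set meets only finitely many cones $p+K$ with $p\in P_n$. Hence $P_n$ is a front, and $U_n$ coincides with $p+K$ near each $p\in P_n$. Moreover,
$$U_n\subseteq U_0\subseteq U_n+\varepsilon_n\mathbb B$$
for some positive $\varepsilon_n\to0$. The Gerstewitz functions therefore converge uniformly.

Put $V_n=\sqrt{8R\varepsilon_n}\,\mathbb B$, and discard finitely many $n$ so that $V_n\subseteq R\mathbb B$. Suppose that $a,b\in U_n\cap D(A)$ and $\ell=|a-b|>\sqrt{8R\varepsilon_n}$. Since $z_{1/2}\in U_0$ and $\ell\le2R$, there is $c\in U_n$ with
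$$|c-z_{1/2}|\le\varepsilon_n<\frac{\ell^2}{8R}\le\frac\ell4.$$
By (2.2), $c\in D(A)$, and $c$ is within $3\ell/4$ of both $a$ and $b$. Iterating links $a$ to $b$ by finitely many jumps. By Lemma 4.2, $G_{P_n,V_n}$ is admissible.

Let $S=e^\perp\times R\mathbb B$, and let $v_n$ denote the projection of $v$ onto $V_n$. Define
$$F_n(y,v)=G_{P_n,V_n}(y,v_n)+|v-v_n|^2e,\qquad F_0(y,v)=y+(\varphi_0(y)+|v|^2)e+R\mathbb B.$$
Moving $v$ radially to $v_n$ decreases $F_n$, so $F_n$ is admissible. Each $F_n$ realizes $(P_n,C)$, and $F_n\to F_0$ uniformly in the Hausdorff distance. This proves (a).

All the mappings are Lipschitz with compact convex values. Since $\varphi_0(y)+|v|^2$ is strictly convex, $F_0$ is strictly *ml*-quasiconnected along segments. The two remaining hypotheses of [2, Theorem 4.2] are a weak Lipschitz condition and the existence of solutions in level sets. They follow from Lipschitz continuity and Definition 2.3 (b). The solution sets $\pi(P_n)\times\{0\}$ converge to $e^\perp\times\{0\}$. This proves (b).

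Finally, let $p$ be the point of $P_0$ with $\pi p=0$. For every unit vector $\xi\in K^*$, the pair $(p,\xi)$ belongs to all $\mathcal T(P_n)$ with $n\ge1$. Only one such pair belongs to $\mathcal T(P_0)$. This proves (c). □

**Remark 5.1.** Our proofs use only definitions from [2]. When the shapes of the minimal values vary, the upper convergence asserted in [2, Theorem 4.2] itself needs a further assumption. For example, take $Y=\mathbb R$, $K=\mathbb R_+$, $S=[0,1]$ and
$$F_n(x)=[x,1+x+x/n],\qquad F_0(x)=[x,1+x].$$
The hypotheses of that theorem hold. Every point is a solution for $F_n$, while only $0$ is a solution for $F_0$.

## References

[1] Y. Han, Painlevé–Kuratowski convergences of the solution sets for set optimization problems with cone-quasiconnectedness, Optimization (2020), doi:10.1080/02331934.2020.1857756.

[2] Q.H. Ansari, N. Hussain, P.K. Sharma, Convergence of the solution sets for set optimization problems, J. Nonlinear Var. Anal. 6 (2022), 165-183.

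[3] E. Karaman, M. Soyertem, İ.A. Güvenç, D. Tozkan, M. Küçük, Y. Küçük, Partial order relations on family of sets and scalarizations for set optimization, Positivity 22 (2018), 783-802.

[4] A.R. Warburton, Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, J. Optim. Theory Appl. 40 (1983), 537-557.

[5] J. Benoist, Connectedness of the efficient set for strictly quasiconcave sets, J. Optim. Theory Appl. 96 (1998), 627-654.

[6] B. Jiménez, Connectedness in set optimization via a nonlinear scalarization, Minimax Theory Appl. 9 (2024), 325-339.

[7] J.-P. Vial, Strong and weak convexity of sets and functions, Math. Oper. Res. 8 (1983), 231-259.

[8] H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959), 418-491.

[9] J.-D. Boissonnat, A. Lieutier, M. Wintraecken, The reach, metric distortion, geodesic convexity and the variation of tangent spaces, J. Appl. Comput. Topol. 3 (2019), 29-58.

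[10] A. Göpfert, H. Riahi, C. Tammer, C. Zălinescu, Variational Methods in Partially Ordered Spaces, Springer, New York, 2003.

[11] L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.
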